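\documentclass{article}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Div}{div}

\begin{document}

\title{Optimal Control for a Steady State Dead Oil\\
Isotherm Problem via the Poisson Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the necessary optimality conditions of Sidi Ammi,
Malinowska and Torres for the steady-state dead oil isotherm problem, posed in
a smooth bounded plane domain with zero boundary data. We assume that the
coefficients $d$, $g$, $\varphi'$ are $C^1$ and lie between two positive
constants. The state system is then equivalent to one Poisson equation, and
the adjoint system is triangular. Existence and regularity of optimal
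solutions and uniqueness of the adjoint state also follow. Two points of the
original statement are corrected: a contradictory hypothesis, of which we
keep a consistent part, and a factor $2$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

Let $\Omega\subset\mathbb{R}^2$ be a bounded domain with $C^{1,1}$ boundary.
This note concerns the system
\begin{equation}
\label{P}
\begin{cases}
-\Delta\varphi(u)=\Div\left(g(u)\nabla p\right) & \text{in }\Omega,\\
-\Div\left(d(u)\nabla p\right)=f & \text{in }\Omega,\\
u=p=0 & \text{on }\partial\Omega,
\end{cases}
\end{equation}
which describes a stationary flow of oil and water through porous rock. The
unknowns are the reduced oil saturation $u$ and the global pressure $p$. The
source $f$ represents the wells and acts as the control. Given targets $U$
and $P$, one minimizes
\begin{equation}
\label{eq:J}
J(u,p,f)=\frac12\|u-U\|_2^2+\frac12\|p-P\|_2^2
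+\frac{\beta_1}{2}\|f\|_{2q_0}^{2q_0}
\end{equation}
subject to \eqref{P}, where $\beta_1>0$ and $q_0>1$.

Sidi Ammi and Torres treated the time-dependent version of this problem in
\cite{ST1,ST2} and a discrete version in \cite{ST3}. The steady case, with
$q_0<2$, is due to Sidi Ammi, Malinowska and Torres \cite{SMT}. Their main
result \cite[Theorem~4.3]{SMT} expresses an optimal control through a
solution in $W_2^2(\Omega)\times W_2^2(\Omega)$ of an adjoint system. Their
proof, the only one we know of, has four stages. The regularity of the state
is raised step by step from De Giorgi--Nash and Meyers type estimates. The
linearized state operator is shown to be onto. An abstract Lagrange
multiplier rule is applied. Finally, a duality argument shows that the
multipliers are regular. Along the way, the unique solvability of the coupled
linearized and adjoint systems is quoted from general elliptic theory.

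None of these stages is needed here. The first equation of \eqref{P} forces
$p$ to be an explicit function of $u$, and this has two consequences. The
state is obtained by composing the solution of $-\Delta z=f$ with two fixed
functions of one variable. Also, a combination of the two adjoint equations
is a Poisson equation for one of the two adjoint variables. What remains is a
differentiation under the integral sign and Green's formula. The only
elliptic result we quote is the solvability of a scalar linear Dirichlet
problem.

The devices behind the reduction are known. Shifting a pressure by a function
of the saturation is the idea underlying the global pressure itself
\cite{CJ}. The closest argument is in Cimatti's work on \emph{functional
solutions} of source-free systems in divergence form. He shows in a special
case, by an energy identity, that one unknown is a function of the other
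(\cite[Example~2.2]{Cim1}, \cite[Theorem~4.4]{Cim2}), and he passes to the
Laplace equation by the Kirchhoff transformation \cite[Theorem~4.3]{Cim2}.
Differentiating the cost as a function of the control alone is standard. For
scalar quasilinear equations see \cite{CT,CNR}; the second of these papers
also uses the Kirchhoff transformation. Our contribution is the observation
that such a reduction applies to every weak solution of \eqref{P}, whatever
the control, and that it decouples the adjoint system too.

Our statement departs from the printed one in two respects. Firstly,
hypothesis (H1) of \cite{SMT} requires $d$ and $\varphi$ to be bounded on
$\mathbb{R}$ while $d',\varphi'\ge c_3>0$, which is impossible. Read
literally, the original theorem is therefore vacuous. We keep from (H1) only
the bounds on $d$, $g$ and $\varphi'$, which are consistent. We also drop the
hypothesis (H3) on $\varphi'''$ and the restriction $q_0<2$. Secondly, the
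equation for the control is printed in \cite{SMT} with the constant
$2q_0\beta_1$, which belongs to the penalty $\beta_1\|f\|_{2q_0}^{2q_0}$. For
the cost \eqref{eq:J} the constant must be $q_0\beta_1$
(Remark~\ref{rem:constant}). With this correction we obtain the whole
conclusion of the theorem.

Section~\ref{sec:pre} lists the hypotheses and the textbook facts we use.
Section~\ref{sec:ex} solves \eqref{P} and deduces existence and regularity.
The main result, Theorem~\ref{thm:main}, is proved in Section~\ref{sec:nec},
and Section~\ref{sec:con} comments on the scope of the method.

%%%%%%%%%%%%%%%%%%%%%

\section{Preliminaries}
\label{sec:pre}

We work under two assumptions.
\begin{description}
\item[(A1)] $d,g\in C^1(\mathbb{R})$, $\varphi\in C^2(\mathbb{R})$, and the
functions $d$, $g$, $\varphi'$ take their values in an interval
$[c_1,c_2]\subset(0,\infty)$.
\item[(A2)] $U,P\in L^2(\Omega)$.
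\end{description}

We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$, $W_s^k(\Omega)$ for the
Sobolev space of order $k$ and exponent $s$, and
\[
r:=2q_0>2,\qquad
X_s:=\left\{v\in W_s^2(\Omega): v|_{\partial\Omega}=0\right\}.
\]
A triple $(u,p,f)\in H_0^1(\Omega)\times H_0^1(\Omega)\times L^r(\Omega)$ is
\emph{admissible} if it solves \eqref{P} weakly, that is, if for all
$v\in H_0^1(\Omega)$
\begin{gather}
\int_\Omega\left(\varphi'(u)\nabla u+g(u)\nabla p\right)\cdot\nabla v\,dx=0,
\label{eq:w1}\\
\int_\Omega d(u)\nabla p\cdot\nabla v\,dx=\int_\Omega fv\,dx.
\label{eq:w2}
\end{gather}
An \emph{optimal solution} is an admissible triple of least cost $J$.

Since $r>2$, the space $W_r^2(\Omega)$ embeds compactly in
$C^1(\overline\Omega)$. Besides this embedding we need the chain rule and one
result on linear equations.

\begin{lemma}[{see \cite[Section~7.4]{GT}}]
\label{lem:chain}
Let $\theta\in C^1(\mathbb{R})$ have a bounded derivative and satisfy
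$\theta(0)=0$. If $v\in H_0^1(\Omega)$, then $\theta(v)\in H_0^1(\Omega)$ and
$\nabla\theta(v)=\theta'(v)\nabla v$.
\end{lemma}

\begin{lemma}[{\cite[Theorem~9.15 and Lemma~9.17]{GT}}]
\label{lem:lin}
Let $1<s<\infty$ and $b\in L^\infty(\Omega;\mathbb{R}^2)$. Then
$v\mapsto\Delta v+b\cdot\nabla v$ is an isomorphism of $X_s$ onto
$L^s(\Omega)$.
\end{lemma}

In particular, $-\Delta$ has a bounded inverse $G:L^r(\Omega)\to X_r$. The
function $Gf$ is the only weak solution of $-\Delta z=f$ in $H_0^1(\Omega)$,
as one sees by testing with the difference of two solutions.

%%%%%%%%%%%%%%%%%%%%%

\section{Existence and Regularity of Optimal Solutions}
\label{sec:ex}

We first solve the state system explicitly. Existence and regularity are then
read off from the formula.

\subsection{Reduction to the Poisson Equation}

Define
\[
\Psi(t):=\int_0^t\frac{\varphi'(\tau)}{g(\tau)}\,d\tau,\qquad
K(t):=-\int_0^t\frac{d(\tau)\varphi'(\tau)}{g(\tau)}\,d\tau .
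\]
By (A1), both functions are $C^2$, and $\Psi'$ and $-K'$ lie between two
positive constants. Hence $A:=K^{-1}$ and $B:=-\Psi\circ A$ are $C^2$
functions on $\mathbb{R}$ that vanish at $0$. Their derivatives are bounded
and are given by
\begin{equation}
\label{eq:AB}
A'=-\frac{g}{d\,\varphi'}\circ A,\qquad B'=\frac1d\circ A .
\end{equation}

\begin{lemma}
\label{lem:red}
Assume (A1). For every $f\in L^r(\Omega)$ there is exactly one admissible
triple $(u,p,f)$. It is given by
\begin{equation}
\label{eq:state}
u=A(Gf),\qquad p=B(Gf),
\end{equation}
and it satisfies
\begin{equation}
\label{eq:flux}
\varphi'(u)\nabla u+g(u)\nabla p=0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $u,p\in H_0^1(\Omega)$ and put $w:=p+\Psi(u)$. By Lemma~\ref{lem:chain},
$w\in H_0^1(\Omega)$ and
\[
\varphi'(u)\nabla u+g(u)\nabla p=g(u)\nabla w .
\]
If \eqref{eq:w1} holds, the choice $v=w$ gives
$\int_\Omega g(u)|\nabla w|^2\,dx=0$, so $w=0$. Conversely, $w=0$ implies
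\eqref{eq:flux} and hence \eqref{eq:w1}. Thus \eqref{eq:w1} is equivalent to
$p=-\Psi(u)$. For this $p$ we have $d(u)\nabla p=\nabla K(u)$ with
$K(u)\in H_0^1(\Omega)$, so \eqref{eq:w2} is equivalent to $K(u)=Gf$. These
two relations together are \eqref{eq:state}, and the functions in
\eqref{eq:state} belong to $H_0^1(\Omega)$ by Lemma~\ref{lem:chain}.
\end{proof}

The control problem thus amounts to minimizing, with no constraint,
\[
j(f):=J\left(A(Gf),B(Gf),f\right),\qquad f\in L^r(\Omega).
\]

\subsection{Existence of Optimal Solution}

\begin{theorem}
\label{thm:ex}
Under (A1) and (A2) there is an optimal solution.
\end{theorem}

\begin{proof}
A minimizing sequence $(f_m)$ for $j$ is bounded in $L^r(\Omega)$, so we may
assume that it converges weakly to some $\bar f$. By the compact embedding,
$Gf_m\to G\bar f$ uniformly. As $A$ and $B$ are Lipschitz, the first two
terms of $j(f_m)$ converge to those of $j(\bar f)$. The third term is weakly
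lower semicontinuous, so $\bar f$ minimizes $j$.
\end{proof}

\subsection{Regularity of Solutions}

\begin{theorem}
\label{thm:reg}
Under (A1), every admissible triple $(u,p,f)$ satisfies
$u,p\in W_{2q_0}^2(\Omega)\subset C^1(\overline\Omega)$.
\end{theorem}

\begin{proof}
We have $z:=Gf\in W_r^2(\Omega)\subset C^1(\overline\Omega)$. Hence $A'(z)$
and $B'(z)$ lie in $C^1(\overline\Omega)$, and so $\nabla u=A'(z)\nabla z$
and $\nabla p=B'(z)\nabla z$ lie in $W_r^1(\Omega)$.
\end{proof}

These two theorems contain all the conclusions of
\cite[Theorems~3.1 and~3.2]{SMT}, with $q=q_0$ in the former.

%%%%%%%%%%%%%%%%%%%%%

\section{Necessary Optimality Conditions}
\label{sec:nec}

With an admissible triple $(u,p,f)$ we associate the function
\begin{equation}
\label{eq:R}
R(u,p):=\frac{1}{d(u)}\left(p-P-\frac{g(u)}{\varphi'(u)}\,(u-U)\right)
\in L^2(\Omega).
\end{equation}
It will appear both in the derivative of $j$ and in the adjoint system.

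\subsection{G\^ateaux Differentiability}

\begin{lemma}
\label{lem:der}
Assume (A1) and (A2). If $(u,p,f)$ is admissible and $h\in L^r(\Omega)$, then
\[
\frac{d}{ds}\,j(f+sh)\Big|_{s=0}
=\int_\Omega\left(R(u,p)\,Gh+q_0\beta_1|f|^{2q_0-2}fh\right)dx .
\]
\end{lemma}

\begin{proof}
The number $j(f+sh)$ is the integral over $\Omega$ of
\[
\frac12\left(A(Gf+sGh)-U\right)^2+\frac12\left(B(Gf+sGh)-P\right)^2
+\frac{\beta_1}{2}|f+sh|^{2q_0}.
\]
The functions $Gf$ and $Gh$ are bounded. For $|s|\le1$, the $s$-derivative of
the integrand is therefore dominated by a constant multiple of the integrable
function $1+|U|+|P|+(|f|+|h|)^r$. So we may differentiate under the integral
sign, and \eqref{eq:AB} gives $(u-U)A'(Gf)+(p-P)B'(Gf)=R(u,p)$.
\end{proof}

\subsection{Optimality Condition}

\begin{theorem}
\label{thm:main}
Assume (A1) and (A2), and let $(\bar u,\bar p,\bar f)$ be an optimal
solution. There is exactly one pair
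$(e_1,p_1)\in W_2^2(\Omega)\times W_2^2(\Omega)$ that vanishes on
$\partial\Omega$ and satisfies, almost everywhere in $\Omega$,
\begin{gather}
\begin{aligned}
&\Div\left(\varphi'(\bar u)\nabla e_1\right)
-d'(\bar u)\nabla\bar p\cdot\nabla p_1\\
&\qquad-\varphi''(\bar u)\nabla\bar u\cdot\nabla e_1
-g'(\bar u)\nabla\bar p\cdot\nabla e_1=\bar u-U,
\end{aligned}
\label{eq:a1}\\
\Div\left(d(\bar u)\nabla p_1\right)+\Div\left(g(\bar u)\nabla e_1\right)
=\bar p-P .
\label{eq:a2}
\end{gather}
For this pair,
\begin{equation}
\label{eq:a3}
q_0\beta_1|\bar f|^{2q_0-2}\bar f=p_1
\quad\text{almost everywhere in }\Omega .
\end{equation}
\end{theorem}

\begin{proof}
In this proof $d$, $g$, $\varphi$ and their derivatives are evaluated at
$\bar u$. By Theorem~\ref{thm:reg} we have
$\bar u,\bar p\in C^1(\overline\Omega)$, so the product rule applies to all
the divergences above. For arbitrary $e_1,p_1\in X_2$, the left-hand sides of
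\eqref{eq:a1} and \eqref{eq:a2} become
\begin{align*}
E_1&=\varphi'\Delta e_1
-\nabla\bar p\cdot\left(d'\nabla p_1+g'\nabla e_1\right),\\
E_2&=d\,\Delta p_1+g\,\Delta e_1
+\nabla\bar u\cdot\left(d'\nabla p_1+g'\nabla e_1\right).
\end{align*}
By \eqref{eq:flux}, $\nabla\bar u=-(g/\varphi')\nabla\bar p$. Therefore
\[
E_2-\frac{g}{\varphi'}\,E_1=d\,\Delta p_1 .
\]
Since $d$ and $g/\varphi'$ do not vanish, the system
\eqref{eq:a1}--\eqref{eq:a2} is equivalent to
\begin{gather}
\Delta p_1=R(\bar u,\bar p),\label{eq:t1}\\
\Delta e_1+\frac{g'}{g}\,\nabla\bar u\cdot\nabla e_1
=\frac1g\left(\bar p-P-\Div(d\,\nabla p_1)\right),\label{eq:t2}
\end{gather}
where \eqref{eq:t2} is \eqref{eq:a2} divided by $g$. By Lemma~\ref{lem:lin},
equation \eqref{eq:t1} has a unique solution $p_1\in X_2$. The right-hand
side of \eqref{eq:t2} is then a known function in $L^2(\Omega)$, and
$(g'/g)\nabla\bar u$ is bounded. So the same lemma gives a unique
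$e_1\in X_2$.

Now let $h\in C_c^\infty(\Omega)$. Both $p_1$ and $Gh$ belong to $X_2$, so
\eqref{eq:t1} and Green's formula yield
\[
\int_\Omega R(\bar u,\bar p)\,Gh\,dx=\int_\Omega(\Delta p_1)\,Gh\,dx
=\int_\Omega p_1\,\Delta(Gh)\,dx=-\int_\Omega p_1h\,dx .
\]
The function $s\mapsto j(\bar f+sh)$ has a minimum at $s=0$. Hence, by
Lemma~\ref{lem:der},
\[
\int_\Omega\left(q_0\beta_1|\bar f|^{2q_0-2}\bar f-p_1\right)h\,dx=0 .
\]
As $h$ is arbitrary, \eqref{eq:a3} follows.
\end{proof}

The next two remarks complete the comparison with \cite[Theorem~4.3]{SMT}.

\begin{remark}
\label{rem:constant}
Equations \eqref{eq:a1}--\eqref{eq:a2} are the adjoint system of \cite{SMT},
and we have seen that they determine $p_1$. Consequently \eqref{eq:a3} can
hold with $2q_0\beta_1$ in place of $q_0\beta_1$ only if $\bar f=0$. In that
case $\bar u=\bar p=p_1=0$, and \eqref{eq:t1} gives $\varphi'(0)P=g(0)U$. For
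all other targets, for example $U=0$ and $P=1$, optimal solutions exist by
Theorem~\ref{thm:ex} and none of them satisfies the printed formula. On the
other hand, replacing $\beta_1$ by $2\beta_1$ in Theorem~\ref{thm:main} gives
exactly the printed formula for the penalty $\beta_1\|f\|_{2q_0}^{2q_0}$.
\end{remark}

\begin{remark}
Optimality was used only against the triples
\[
\left(A(G\bar f+sGh),\,B(G\bar f+sGh),\,\bar f+sh\right),
\qquad h\in C_c^\infty(\Omega),\ |s|\text{ small}.
\]
Theorem~\ref{thm:main} therefore holds for local minimizers of $j$. It also
holds under two other readings of \cite{SMT}.

(i) Suppose that the minimum is taken only over the admissible triples in
$X_{2q}\times X_{2q}\times L^{2q}(\Omega)$ for some $q>1$, as in
\cite[Section~4]{SMT}. The triples above stay in this class, by
Theorem~\ref{thm:reg} with $q$ in place of $q_0$.

(ii) Suppose that $d$, $g$, $\varphi'$ are merely positive $C^1$ functions on
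an open interval $I\ni0$, and that each admissible $u$ is required to take its
values in a compact subset of $I$. This covers the case where (H1) is imposed
only on a bounded interval $I$. Given an optimal solution, choose a compact
interval $I_0\subset I$ whose interior contains $0$ and the essential range
of $\bar u$. Redefine the coefficients outside $I_0$ so that (A1) holds, and
form $A$ and $B$ from the new coefficients. Since $Gh$ is bounded,
$A(G\bar f+sGh)$ has values in $I_0$ for small $|s|$. The triples above are
then admissible for the original problem, and the proof applies unchanged. We
do not claim existence of an optimal solution in this setting.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%

\section{Conclusion}
\label{sec:con}

Under (A1) and (A2), an optimal control and the adjoint variable $p_1$
satisfy
\[
-\Delta z=\bar f,\qquad \Delta p_1=R\left(A(z),B(z)\right),\qquad
q_0\beta_1|\bar f|^{2q_0-2}\bar f=p_1,
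\]
with $z=p_1=0$ on $\partial\Omega$. The optimal state is $(A(z),B(z))$, and
$e_1$ is recovered afterwards from one linear equation. Everything rests on
the identity \eqref{eq:flux}. Its proof uses the boundary conditions and the
absence of a source or a time derivative in the first equation of \eqref{P},
so we make no claim about the problems studied in \cite{ST1,ST2,ST3}.

%%%%%%%%%%%%%%%%%%%%%

\end{document}
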